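# Global Randomization: How Much Can a Shuffled Trace Overestimate the Hit Ratio of an LRU Cache?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling a request trace is a standard way to measure what popularity dynamics contribute to the performance of an LRU cache. On the video traces of Olmos, Kauffmann, Simonian and Carlinet, shuffling lowered the hit ratio. We ask whether it can raise it, and by how much.

For independent Poisson request streams with arbitrary time-varying rates, we prove that an LRU cache of size $C$ evicts at a mean rate of at most $C/t_C$, where $t_C$ is the Che characteristic time of the time-averaged rates. This inequality holds for every $C$, with no error term. We deduce that, for every Cox request process, a hit ratio $h$ after shuffling guarantees a hit ratio of at least $\Phi(\frac{C}{C+1}h)$ before shuffling, up to a cold-start term, where $\Phi(h)=1+h/\ln(1-h)\ge h/2$. Both bounds are sharp as $C\to\infty$. In the Box Model, by contrast, shuffling never increases the expected number of hits.

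## I. Introduction

Caches are often dimensioned under the Independent Reference Model (IRM), which retains the popularity of each document and forgets when it was requested. Olmos, Kauffmann, Simonian and Carlinet [1] measured the cost of this simplification by a semi-experiment called *global randomization*. They moved every request to an independent uniform time and replayed the trace through a Least-Recently-Used (LRU) cache. From the results they concluded that the IRM underestimates the hit ratio. They then proposed a model in which documents are published at Poisson times and requested at time-varying rates, and worked it out for rectangular rate profiles (the *Box Model*).

An underestimate is a safe error for an operator. Is its sign a consequence of the model? If not, how wrong can the shuffled trace be in the unsafe direction?

Some assumption is needed. A deterministic cycle over $C+1$ documents produces no hit in a cache of size $C$, whereas its shuffled version has a long-run hit ratio of $C/(C+1)$. We keep the assumption of [1] that requests are Poisson given the popularity profiles, and leave the profiles arbitrary. The answer involves the function

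$$
\Phi(h)=1+\frac{h}{\ln(1-h)}=1-\int_0^1(1-h)^s\,ds,\qquad \Phi(0)=0,\quad \Phi(1)=1 .
$$

The integral shows that $\Phi$ is increasing and convex, with $\Phi(h)\ge h/2$. Note that $1-\Phi(h)$ is the logarithmic mean of $1$ and $1-h$.

Our findings are as follows.

- ***(i)*** For independent Poisson streams with arbitrary rates, the Che characteristic time of the averaged rates gives a rigorous bound $C/t_C$ on the eviction rate, for every cache size. As $C\to\infty$, this is the worst case for each popularity law.
- ***(ii)*** For Cox requests, large caches and traces much longer than the cache, the attainable pairs of shuffled and true hit ratios $(h^*,h)$ are exactly those with $h\ge\Phi(h^*)$. All of them arise as limits in the general model of [1]. In this regime, shuffling can double the hit ratio and can do no more.
- ***(iii)*** In the Box Model, shuffling never increases the expected number of hits, for any cache size and observation window.

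Section II reviews related work, and Section III sets up the model. Section IV states the bounds, and Section V shows that they are sharp. Proofs are in the appendix.

## II. Related Work

Two lines of work are relevant: the evaluation of LRU for a given request model, and comparisons between request processes.

Under the IRM, the characteristic time approximation is due to Fagin [2] and Che et al. [3], and is analyzed in [4]. The exact hit ratio has a representation by exponential clocks [5]. It is not monotone under majorization of the popularity law [6], although Long [7] recently proved monotonicity along rays from the uniform law. Beyond the IRM, Osogami [8] derived a fluid limit that covers inhomogeneous Poisson requests. The shot-noise model of [1], [9] was analyzed rigorously by Leonardi and Torrisi [10] and by Olmos, Graham and Simonian [11]. These analyses take the profiles as input. Our bounds use only their time averages and require no limit.

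As for comparisons, Jelenković and Radovanović [12] showed that semi-Markov modulation of a Zipf-like law leaves the large-cache asymptotics of LRU unchanged. Vanichpun and Makowski [13] studied the folk theorem that positive correlations reduce misses. They proved it for a partial Markov chain model and compared working sets under a supermodular ordering. Closest in form to our first bound is that of Albers, Favrholdt and Giel [14]. If *every* run of $n$ requests contains at most $f(n)$ documents, with $f$ concave, they bound the miss ratio of LRU by roughly $C/f^{-1}(C)$. We assume no such constraint, and our function is computed from the shuffled trace. To our knowledge, no earlier work determines the worst case of LRU over all Poisson popularity dynamics with given averages.

We borrow the tagged-document formula of [11] and the void-probability comparison of Błaszczyszyn and Yogeshwaran [15]. We also use conditional Poisson sampling [16]; see [17] for related majorization results.

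## III. Request Model and Semi-Experiment

### A. Request Processes

Documents have unit size and form a finite or countable set. Document $d$ has a request process $\mathcal R_d$ on the observation window $(0,W]$. The expected total number of requests $\bar n$ is finite and positive, and almost surely no two requests are simultaneous. We use two assumptions.

**(A)** The processes $\mathcal R_d$ are independent, and $\mathbb P(\mathcal R_d(I)=0)\ge e^{-\mathbb E[\mathcal R_d(I)]}$ for every $d$ and every open interval $I$.

Poisson processes with arbitrary rates satisfy (A) with equality. Independent Poisson cluster processes also satisfy it, since the mean number of clusters meeting $I$ is at most the mean number of requests in $I$.

**(B)** Given a random environment, the $\mathcal R_d$ are independent Poisson processes with arbitrary intensity functions $\Lambda_d$.

Under (B) the requests form a Cox process. The profiles may depend on each other in any way, and no stationarity is required. The general model of [1, Sec. V-A] is a special case.

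The LRU cache has size $C\ge1$ and starts empty. Its hit ratio $\mathrm{HR}(C)$ is the expected number of hits divided by $\bar n$. An *eviction* is a miss that finds the cache full, so all but at most $C$ misses are evictions.

### B. Global Randomization

Global randomization moves each request to an independent uniform time in the window. We write $\mathrm{HR}^*(C)$ for the resulting hit ratio.

Let $r_d=\mathbb E[\mathcal R_d(0,W]]/W$ be the average rate of $d$, and put $r=\sum_d r_d$ and $p_d=r_d/r$. Documents with $r_d=0$ are discarded. The characteristic time $t_C$ and the Che estimate under the IRM are defined by

$$
\Xi_0(t)=\sum_d\left(1-e^{-r_dt}\right),\qquad \Xi_0(t_C)=C,\qquad h_{\rm Che}(C)=\sum_d p_d\left(1-e^{-r_dt_C}\right).
$$

If there are at most $C$ documents, we set $t_C=\infty$. Finally, $h_{\rm IRM}(C)$ denotes the exact stationary hit ratio for independent Poisson streams with constant rates $r_d$.

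## IV. Mathematical Analysis

### A. General Hit Ratio Bound

**Theorem 1.** *Under (A), for every $C\ge1$, the expected number of evictions is at most $CW/t_C$. Consequently,*

$$
\mathrm{HR}(C)\ \ge\ 1-\frac{C}{r\,t_C}-\frac C{\bar n}\ \ge\ \Phi\big(h_{\rm Che}(C)\big)-\frac C{\bar n}. \tag{1}
$$

The bound has a simple heuristic reading. Cut the trace into phases containing $C$ distinct documents. Each phase costs at most $C$ misses, and the concavity of $1-e^{-x}$ suggests that phases last at least $t_C$ on average.

This is not a proof, because the phase boundaries depend on the requests. Moreover, when $h_{\rm Che}$ is small, an error of one document per phase can exceed the whole lower bound. The proof instead uses an exact identity between the evictions of a cache and those of smaller caches with one document removed.

As an example, take an infinite Zipf catalog with $p_d\propto d^{-\alpha}$ and $\alpha>1$. Comparing sums with integrals gives $t\,\Xi_0'(t)/\Xi_0(t)\to1/\alpha$, so $C/(rt_C)\sim\alpha\,(1-h_{\rm Che}(C))$ as $C\to\infty$. Under (A), no dynamics can therefore push the long-run miss ratio above $\alpha+o(1)$ times its Che estimate.

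### B. Comparison with the Shuffled Trace

To pass from the Che estimate to the actual semi-experiment, we need a one-sided bound on its error.

**Proposition 2.** *For all summable rates and every $C\ge1$,*

$$
h_{\rm IRM}(C)\ \le\ h_{\rm Che}(C+1)\ \le\ \frac{C+1}{C}\,h_{\rm Che}(C).
$$

**Theorem 3.** *Under (B), for every $C\ge1$,*

$$
\mathrm{HR}(C)\ \ge\ \Phi\!\left(\frac{C}{C+1}\,\mathrm{HR}^*(C)\right)-\frac C{\bar n},
\qquad
\mathrm{HR}(C+1)\ \ge\ \Phi\big(\mathrm{HR}^*(C)\big)-\frac{C+1}{\bar n}.
$$

Thus, apart from the cold start, one extra slot secures at least half of the hits of the shuffled trace. The guarantee is stronger at high hit ratios:

| Shuffled hit ratio $h^*$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\Phi(h^*)$ | 0.051 | 0.279 | 0.609 | 0.785 |

### C. Application to the Box Model

In the Box Model, publication times form a Poisson process of rate $\gamma$ on the real line. A document published at $a$ is requested at Poisson rate $\lambda$ during $[a,a+\tau]$. The pairs $(\lambda,\tau)$ are i.i.d. across documents and independent of the publication times, and $\lambda$ may depend on $\tau$.

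**Proposition 4.** *In the Box Model with $0<\mathbb E[\lambda\tau]<\infty$, we have $\mathrm{HR}(C)\ge\mathrm{HR}^*(C)$ for every $C\ge1$ and $W>0$.*

The sign reported in [1] is therefore a theorem for the model fitted there. The next section shows that it fails for general profiles.

## V. Sharpness of the Bounds

We first show that $C/t_C$ is asymptotically the worst case for each popularity law separately.

**Proposition 5.** *For every $\varepsilon\in(0,1)$ there is a $C_0$ with the following property. For every $C\ge C_0$ and every popularity law $(p_d)$, there are independent Poisson streams with periodic intensities, average rates $r_d=p_d$ and constant total rate $1$, whose long-run miss ratio is at least $C/t_C-\varepsilon$.*

We next show that Theorem 3 is sharp even for a stationary catalog in which all documents share one profile.

**Proposition 6.** *Let $0<h^*<1$ and $\Phi(h^*)<h<1$. There is a sequence of models indexed by $C$, each with Poisson publication times and a single deterministic profile of bounded support, such that as $C\to\infty$,*

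$$
C/\bar n\to0,\qquad \mathrm{HR}^*(C)\to h^*,\qquad \mathrm{HR}(C)\to h .
$$

Together with Theorem 3, this identifies the limit points of $(\mathrm{HR}^*,\mathrm{HR})$ over Cox processes with $C\to\infty$ and $C/\bar n\to0$. They form exactly the set

$$
\{(h^*,h)\in[0,1]^2:\ h\ge\Phi(h^*)\}.
$$

In both constructions, a document is requested in short bursts and evicted before its next burst. Near the boundary $h=\Phi(h^*)$, the bursts recur just after one characteristic time.

## VI. Conclusion

For Cox requests, a shuffled trace need not be a pessimistic predictor of LRU performance, but its optimism is limited. For large caches and long traces the limit is exactly the curve $\Phi$. Under (A), the characteristic time already computed for the IRM gives a guaranteed eviction rate at every cache size.

Our sharpness results are asymptotic in $C$. We have not determined the worst case at a fixed cache size, nor whether the factor $C/(C+1)$ in Theorem 3 can be removed.

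## Appendix: Technical Proofs

We use the standard description of LRU with size $k$. A request is a hit if and only if its document was requested before and fewer than $k$ distinct other documents have been requested since.

For a vector $b$ with positive entries, let $e_k(b)$ be its $k$-th elementary symmetric polynomial, with $e_0=1$. Let $b^{-d}$ be $b$ without coordinate $d$. If $b$ has at least $k+1$ entries, put $\rho_k(b)=e_{k+1}(b)/e_k(b)$.

**Property 7.**

*(i) The function $\rho_k$ is homogeneous of degree one and nondecreasing in each coordinate. For $k\ge1$, $\rho_k(b)\le\rho_{k-1}(b^{-d})$.*

*(ii) Let $\sum_d\delta_d\ge0$, the series being absolutely convergent. Suppose that, for some $s\ge0$, $\delta_d\ge0$ when $r_d>s$ and $\delta_d\le0$ when $r_d<s$. Then $\sum_d w(r_d)\delta_d\ge0$ for every nonnegative nondecreasing function $w$.*

*Proof.* (i) Homogeneity and the case $k=0$ are clear. For $k\ge1$,

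$$
\rho_k(b)=\frac{e_{k+1}(b^{-d})+b_d\,e_k(b^{-d})}{e_k(b^{-d})+b_d\,e_{k-1}(b^{-d})}.
$$

This is a weighted mean of $e_{k+1}(b^{-d})/e_k(b^{-d})$ and $\rho_{k-1}(b^{-d})$, and the weight of the second term increases with $b_d$. The second term is the larger, by Newton's inequality $e_k^2\ge e_{k-1}e_{k+1}$.

(ii) Every term of $\sum_d(w(r_d)-w(s))\delta_d$ is nonnegative, and $w(s)\sum_d\delta_d\ge0$. ∎

### A. Removing One Document

In parts A and B we assume (A) and rescale time so that $W=1$. For a finite set $D$ of documents, let $V_k(D)$ be the expected number of evictions in a cache of size $k$ fed only with the requests for $D$. Every request counts as an eviction when $k=0$, so $V_0(D)=\sum_{d\in D}r_d$.

**Lemma 8.** *Let $k\ge1$. If numbers $\theta_d>0$ satisfy $V_{k-1}(D\setminus d)\le k/\theta_d$ for all $d\in D$, then*

$$
V_k(D)\le\sum_{d\in D}\frac{1-e^{-r_d\theta_d}}{\theta_d}.
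$$

*Proof.* Call $(\ell,u)$ a *$k$-interval* of a trace if:

- the set $S$ of documents requested in $(\ell,u)$ has exactly $k$ elements;
- a document outside $S$ is requested at $u$;
- either $\ell=0$, or a document outside $S$ is requested at $\ell$.

Then $S$ is the content of the cache of size $k$ just before $u$, and $u$ is an eviction. Conversely, an eviction at $u$ determines $S$, and $\ell$ is the time of the last earlier request outside $S$, or $0$ if there is none. So $k$-intervals are in bijection with evictions.

Let $\mathcal I_d$ be the family of $(k-1)$-intervals of the trace with the requests for $d$ deleted. By the definition, an interval is a $k$-interval of the full trace with $d\in S$ if and only if it belongs to $\mathcal I_d$ and contains a request for $d$. Counting pairs (interval, element of $S$) gives

$$
k\cdot\#\{\text{evictions at size }k\}=\sum_{d\in D}\ \sum_{I\in\mathcal I_d}\mathbf 1\{\mathcal R_d(I)\ge1\}. \tag{2}
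$$

Next, each time point lies in at most $k$ members of $\mathcal I_d$. Indeed, let $u_1<\dots<u_m$ be the right ends of the members containing it. Then $u_1,\dots,u_{m-1}$ lie inside the last of these members, and they are misses of the cache of size $k-1$ fed without $d$. That cache sees only $k-1$ documents in this interval, so none of them can miss twice there. Hence $m-1\le k-1$.

Let $\mu_d$ be the mean measure of $\mathcal R_d$. The covering bound gives

$$
\sum_{I\in\mathcal I_d}\mu_d(I)\le k\,r_d .
$$

The family $\mathcal I_d$ is independent of $\mathcal R_d$. By (A), conditionally on this family, each indicator in (2) has mean at most $1-e^{-\mu_d(I)}$. With $x=r_d\theta_d$, concavity gives

$$
1-e^{-\mu_d(I)}\le\left(1-e^{-x}-xe^{-x}\right)+e^{-x}\mu_d(I),
$$

and the bracket is nonnegative. Since $\mathbb E|\mathcal I_d|=V_{k-1}(D\setminus d)\le k/\theta_d$, the inner sum in (2) has mean at most

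$$
\left(1-e^{-x}-xe^{-x}\right)\frac k{\theta_d}+k\,r_d\,e^{-x}=\frac{k\,(1-e^{-x})}{\theta_d}.
$$

Summing over $d$ and dividing by $k$ proves the lemma. ∎

### B. Proof of Theorem 1

Put $b_d(t)=e^{r_dt}-1$ and $b(t)=(b_d(t))_{d\in D}$. Convexity gives $b_d(st)\le s\,b_d(t)$ for $0<s\le1$. By Property 7(i), if $|D|\ge k+1$,

$$
\rho_k(b(st))\le s\,\rho_k(b(t)),\qquad 0<s\le1. \tag{3}
$$

So $t\mapsto\rho_k(b(t))$ increases continuously and strictly from $0$ to $\infty$. Let $\vartheta_k(D)$ be the time at which it equals $1$. Under the IRM, this is the duration in which seeing $k$ and $k+1$ distinct documents are equally likely. Unlike $t_C$, it is directly suited to an induction on Lemma 8.

**Lemma 9.** *If $|D|\ge k+1$, then $V_k(D)\le(k+1)/\vartheta_k(D)$.*

*Proof.* Write $t=\vartheta_k(D)$ and $b=b(t)$. For $k=0$, we have $t\sum_dr_d\le\sum_db_d=1$, as required.

Let $k\ge1$ and $\sigma_d=\rho_{k-1}(b^{-d})$. Property 7(i) gives $\sigma_d\ge\rho_k(b)=1$. By (3), $\rho_{k-1}(b^{-d}(t/\sigma_d))\le1$, so $\vartheta_{k-1}(D\setminus d)\ge t/\sigma_d$. By the induction hypothesis, Lemma 8 applies with $\theta_d=t/\sigma_d$.

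From $b_d(t/\sigma_d)\le b_d/\sigma_d$ we get $1-e^{-r_d\theta_d}\le b_d/(b_d+\sigma_d)$. Therefore

$$
V_k(D)\le\frac1t\sum_d\frac{b_d\,\sigma_d}{b_d+\sigma_d}
=\frac1t\sum_d\frac{b_d\,e_k(b^{-d})}{e_k(b)}
=\frac{(k+1)\,e_{k+1}(b)}{t\,e_k(b)}=\frac{k+1}{t}.\qquad∎
$$

**Lemma 10.** *Let $D=\{1,\dots,N\}$ with $N\ge C+1$ and $r_1\ge\dots\ge r_N$. Put $\theta_d=\vartheta_{C-1}(D\setminus d)$ and $z_d=1-e^{-r_d\theta_d}$. Then $\theta_d\ge\theta_j$ whenever $r_d\ge r_j$, and $\sum_dz_d\ge C$.*

*Proof.* If $r_d\ge r_j$, then $b^{-d}$ is obtained from $b^{-j}$ by decreasing one entry. Property 7(i) gives the first claim.

For $t>0$, draw a subset of $D$ of size $C$ with probability proportional to the product of its weights $b_d(t)$. Let $I_d$ indicate that it contains $d$. Then

$$
\pi_d(t):=\mathbb E[I_d]=\frac{b_d(t)}{b_d(t)+\rho_{C-1}(b^{-d}(t))},\qquad \sum_d\pi_d(t)=C .
$$

By the definition of $\theta_d$, we have $\pi_d(\theta_d)=z_d$.

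Viewing $\pi_d$ as a function of $b$, we have $b_j\,\partial\pi_d/\partial b_j=\operatorname{Cov}(I_d,I_j)$. For $j\ne d$, Property 7(i) shows that $c_{dj}:=-\operatorname{Cov}(I_d,I_j)$ is nonnegative. Since $\sum_jI_j$ is constant,

$$
\pi_d'(t)=\sum_{j\ne d}c_{dj}\,(\kappa_d-\kappa_j),\qquad \kappa_d=\frac{b_d'(t)}{b_d(t)}=\frac{r_d}{1-e^{-r_dt}} .
$$

The number $\kappa_d$ increases with $r_d$, and $c_{dj}=c_{jd}$. Hence $\Pi_m=\pi_1+\dots+\pi_m$ satisfies

$$
\Pi_m'(t)=\sum_{d\le m<j}c_{dj}\,(\kappa_d-\kappa_j)\ge0 .
$$

We now show by induction that $z_1+\dots+z_m\ge\Pi_m(\theta_m)$. This is an equality for $m=1$. For $m\ge2$, since $\theta_{m-1}\ge\theta_m$,

$$
z_1+\dots+z_m\ \ge\ \Pi_{m-1}(\theta_{m-1})+\pi_m(\theta_m)\ \ge\ \Pi_m(\theta_m).
$$

Taking $m=N$ gives $\sum_dz_d\ge C$. ∎

*Proof of Theorem 1.* With at most $C$ documents there are no evictions, and the statement is immediate. Suppose next that the catalog $D$ is finite with more than $C$ documents. Take $\theta_d$ and $z_d$ from Lemma 10, and put $x_d=1-e^{-r_dt_C}$. Lemmas 8 and 9 and the definition of $\Phi$ give

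$$
V_C(D)\le\sum_d\frac{z_d}{\theta_d}=\sum_dr_d\big(1-\Phi(z_d)\big),
$$

whereas

$$
\frac C{t_C}=\sum_d\frac{x_d}{t_C}=\sum_dr_d\big(1-\Phi(x_d)\big). \tag{4}
$$

The difference $z_d-x_d$ has the sign of $\theta_d-t_C$, which is nondecreasing in $r_d$. Moreover $\sum_d(z_d-x_d)\ge0$ by Lemma 10. The convexity of $\Phi$ and Property 7(ii), with $w(s)=s\,\Phi'(1-e^{-st_C})$, give

$$
\sum_dr_d\big(\Phi(z_d)-\Phi(x_d)\big)\ \ge\ \sum_dr_d\,\Phi'(x_d)\,(z_d-x_d)\ \ge\ 0 .
$$

Thus $V_C(D)\le C/t_C$.

For a countable catalog, keep only the first $N$ documents. This can only increase $t_C$, and almost surely leaves the trace unchanged for all large $N$. Fatou's lemma gives the same bound.

The first inequality in (1) follows by adding at most $C$ initial misses. The second follows from (4) and Jensen's inequality, $\sum_dp_d\Phi(x_d)\ge\Phi(\sum_dp_dx_d)$. ∎

### C. Comparison with the Shuffled Trace

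*Proof of Proposition 2.* Write $x_d(t)=1-e^{-r_dt}$.

For the first inequality, we may assume that there are at least $C+2$ documents, since otherwise $h_{\rm Che}(C+1)=1$. In the stationary IRM, the times since the last requests are independent exponential variables with rates $r_d$. The cache holds the documents with the $C$ smallest values [5].

Let $T$ be the $(C+1)$-th smallest value, and let $T_k^{-d}$ be the $k$-th smallest among documents other than $d$. Then $T_C^{-d}\le T\le T_{C+1}^{-d}$. Document $d$ is among the $k$ smallest with probability $\mathbb E[x_d(T_k^{-d})]$. Setting $y_d=\mathbb E[x_d(T)]$, we obtain

$$
h_{\rm IRM}(C)\le\sum_dp_dy_d,\qquad \sum_dy_d\le C+1 .
$$

The differences $\delta_d=x_d(t_{C+1})-y_d$ therefore have a nonnegative sum. Also, $\delta_d$ has the sign of $\varphi(r_d)-1$, where $\varphi(s)=\mathbb E[e^{-s(T-t_{C+1})}]$. As $\varphi$ is convex with $\varphi(0)=1$, the set $\{s\ge0:\varphi(s)\le1\}$ is an interval containing $0$. Property 7(ii) gives $\sum_dp_d\delta_d\ge0$, which proves the first inequality.

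For the second, we may assume $t_C<\infty$. The numbers $x_d(t_C)-\frac C{C+1}x_d(t_{C+1})$ sum to zero. The ratio $x_d(t_C)/x_d(t_{C+1})$ increases with $r_d$, because $t/(e^{r_dt}-1)$ decreases in $t$. This also holds if $t_{C+1}=\infty$. Property 7(ii) again applies. ∎

*Proof of Theorem 3.* Condition on the environment, and define $r_d$, $r$, $h_{\rm Che}$ and $h_{\rm IRM}$ from the conditional intensities. The shuffled streams are then independent Poisson processes with constant rates $r_d$. Extend them to the whole line. Every hit of the initially empty cache is also a hit of the stationary cache, so the conditional shuffled hit ratio $\eta$ is at most $h_{\rm IRM}(C)$.

By Theorem 1 and Proposition 2, the conditional expected number of hits in the original trace is at least

$$
rW\,\Phi\!\left(\tfrac C{C+1}\,\eta\right)-C\quad\text{at size }C,\qquad
rW\,\Phi(\eta)-(C+1)\quad\text{at size }C+1 .
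$$

We have $\mathbb E[rW]=\bar n$ and $\mathbb E[rW\eta]=\bar n\,\mathrm{HR}^*(C)$. Take expectations and apply Jensen's inequality under the law of the environment weighted by $rW/\bar n$. ∎

### D. The Box Model and the Extremal Examples

For Poisson publication times we use a finite-window form of the tagged-document formula of [11]. Documents, marked with their requests, form a Poisson process. The number of documents requested in a subinterval of length $t$ of the window is thus Poisson, with a mean $\Xi(t)$ that depends only on $t$. By the Slivnyak–Mecke formula, tagging a document leaves the law of the others unchanged. Hence

$$
\mathbb E[\text{hits}]=\gamma\int_{\mathbb R}\mathbb E\Big[\sum_gF_C(\Xi(g))\Big]da,\qquad F_C(x)=\mathbb P(\mathrm{Poisson}(x)<C). \tag{5}
$$

The sum runs over the gaps $g$ between consecutive requests, within the window, of a document published at $a$. Global randomization acts independently on the marks. So (5) also holds for the shuffled trace, with its own gaps and its own mean function $\Xi^*$.

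*Proof of Proposition 4.* Let $f_t(a)=|[a,a+\tau]\cap[0,t]|/t$. For $0<t\le W$,

$$
\Xi(t)=\gamma\,\mathbb E\int\left(1-e^{-\lambda tf_t(a)}\right)da,\qquad
\Xi^*(t)=\gamma\,\mathbb E\int\left(1-e^{-\lambda tf_W(a)}\right)da .
$$

The set $\{a:f_t(a)>v\}$ has length $\tau+t-2vt$ for $0\le v<\min(1,\tau/t)$, and is empty for larger $v$. Integrating these lengths gives

$$
\int\min(f_t(a),v)\,da=
\begin{cases}\min\{\tau,\ v\tau+tv(1-v)\},&0\le v\le1,\\ \tau,&v>1.\end{cases}
$$

This expression is nondecreasing in $t$. For $c>0$ we have $1-e^{-cf}=\int_0^\infty\min(f,v)\,c^2e^{-cv}\,dv$. Taking $c=\lambda t$ in both mean functions yields $\Xi(t)\le\Xi^*(t)$.

Given their number, the requests of the tagged document are i.i.d. uniform on $[a,a+\tau]\cap[0,W]$. Stretching this interval affinely onto $[0,W]$ produces the law of its shuffled requests, and turns each gap $g$ into a gap $g^*\ge g$. Thus $\Xi(g)\le\Xi^*(g^*)$. Since $F_C$ is decreasing, (5) proves the claim. ∎

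*Proof of Proposition 5.* We may assume $C/t_C>\varepsilon$. Take the period $P=(1+\varepsilon)t_C$ and divide it into disjoint slots of lengths $p_dP$. Document $d$ is requested at rate $1$ in its own slot and at rate $0$ elsewhere.

The numbers $s_d=p_dt_C$ sum to less than $C/\varepsilon$, so fewer than $C/2$ of them exceed $2/\varepsilon$. The remaining documents contribute at least $C/2$ to $\Xi_0(t_C)=C$. For each of them,

$$
e^{-s_d}-e^{-(1+\varepsilon)s_d}\ \ge\ \varepsilon e^{-2/\varepsilon}\left(1-e^{-s_d}\right).
$$

It follows that $\Xi_0(P)\ge(1+\delta)C$, where $\delta=\varepsilon e^{-2/\varepsilon}/2$.

Between two slots of $d$, every other document has exactly one slot. The number of documents requested in between is a sum of independent Bernoulli variables with mean at least $(1+\delta)C-1$. Its variance is at most its mean. By Chebyshev's inequality, it is at least $C$ with probability at least $1-\varepsilon^2$ once $C\ge C_0(\varepsilon)$.

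This event is independent of the requests for $d$, and on it the first request in the next slot of $d$ is a miss. A period has on average $\Xi_0(P)$ nonempty slots and $P$ requests. The long-run miss ratio is therefore at least

$$
(1-\varepsilon^2)\frac{\Xi_0(P)}{P}\ \ge\ (1-\varepsilon)\frac C{t_C}\ \ge\ \frac C{t_C}-\varepsilon,
$$

where we used $C=\Xi_0(t_C)\le t_C$. ∎

*Proof of Proposition 6.* Choose $\beta>0$ such that

$$
h=\Phi(1-e^{-\beta})=1-\frac{1-e^{-\beta}}{\beta}.
$$

Then $1-e^{-\beta}>h^*$. Take $W=C$ and $\gamma=1/(h^*C)$. A document published at $a$ has $C^2$ bursts $[a+j,\ a+j+1/C]$, for $0\le j<C^2$. Its rate is $\beta C$ during the bursts and zero otherwise. Bursts start at overall rate $C/h^*$, and $\bar n=\beta C^2/h^*$, so $C/\bar n\to0$.

We use (5), together with the fact that $F_C(x_C)\to1$ if $\limsup x_C/C<1$ and $F_C(x_C)\to0$ if $\liminf x_C/C>1$.

*Original trace.* A gap within a burst is at most $1/C$, and $\Xi(1/C)\le\beta/h^*$. Such gaps give hits with probability tending to one.

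A gap between bursts is at least $1-1/C$. An interval of that length contains on average $(1-2/C)\,C/h^*$ complete bursts, all of different documents. Hence

$$
\Xi(1-1/C)\ \ge\ \left(1-\frac2C\right)\frac{1-e^{-\beta}}{h^*}\,C,
$$

and such gaps give hits with probability tending to zero.

A complete burst has on average $\beta$ requests and $\beta-1+e^{-\beta}$ internal gaps. Bursts cut by the ends of the window carry a vanishing fraction of the requests. Thus $\mathrm{HR}(C)\to h$.

*Shuffled trace.* Every document has average rate at most $\beta$ over the window. This rate equals $\beta$ if $a\in[C-C^2,0]$, and it is zero if $a\notin[-C^2,C]$. So for each fixed $t$,

$$
\frac{\Xi^*(t)}C\to\frac{1-e^{-\beta t}}{h^*}.
$$

Documents with average rate $\beta$ carry a fraction at least $1-1/C$ of the requests. Among their requests, the expected fraction preceded by a gap of at most $t$ tends to $1-e^{-\beta t}$. A gap $t$ gives a hit with limiting probability one if $1-e^{-\beta t}<h^*$, and zero if $1-e^{-\beta t}>h^*$. Therefore $\mathrm{HR}^*(C)\to h^*$. ∎
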